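\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\OP}{O_{\mathrm{P}}}
\newcommand{\oP}{o_{\mathrm{P}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}

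\title{A short proof of consistency and sparsity of the adaptive lasso\\
for (conditional) intensities of spatial point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The intensity or conditional intensity of a spatial point process is often modeled as a log-linear function of many covariates. Coeurjolly, Ba and Choiruddin showed that the adaptive lasso is then consistent and sparse, with a diverging number of covariates and stochastic tuning parameters. We give a short proof of their theorem. One application of the Cauchy--Schwarz inequality locates every parameter at which the criterion is at least as large as at the true value, so that no local expansion is needed. One bound on the score then removes all the non-informative covariates together. The proof uses only one of the two original moment conditions.
\end{abstract}

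\renewcommand{\abstractname}{R\'esum\'e}
\begin{abstract}
Coeurjolly, Ba et Choiruddin ont \'etabli la consistance et la parcimonie du lasso adaptatif pour l'intensit\'e (conditionnelle) log-lin\'eaire d'un processus ponctuel spatial. Nous en donnons une preuve courte, o\`u l'in\'egalit\'e de Cauchy--Schwarz remplace le d\'eveloppement local du crit\`ere. Une seule des deux conditions de moments d'origine est utilis\'ee.
\end{abstract}

\section{Introduction}

A spatial point pattern, such as the positions of trees in a forest, often comes with a long list of covariates, few of which affect where the points fall. The adaptive lasso of \cite{zou06}, applied to the Poisson likelihood or to the pseudo-likelihood, estimates a log-linear (conditional) intensity and discards covariates in a single step. Its asymptotic behavior was studied by \cite{ccl18,ccl23} for the intensity and by \cite{bc23} for the Papangelou conditional intensity. \citet[Theorem~2]{cbc}, hereafter CBC, brought the two problems into one statement, which covers increasing domain and infill asymptotics as well as stochastic tuning parameters. With $p_n$ parameters and $\mu_n$ expected points, the estimator converges at rate $\sqrt{p_n/\mu_n}$, and its non-informative coordinates are zero with probability tending to one.

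The proof of CBC, the only one we know at this level of generality, follows the scheme of \cite{fl01} and \cite{fp04}. The criterion is expanded on a small sphere around the true parameter. A second expansion controls the variation of the Hessian, and the radius is tuned so that the sphere encloses a local maximum. A third expansion gives the signs of the partial derivatives throughout a neighborhood, from which sparsity follows.

The purpose of this paper is to do without this local analysis. Its role in the consistency proof is to control the Hessian near the true parameter, since $e^x-1-x$ has no quadratic lower bound on the whole line. This function is, however, at least $x^2/\{2(1+|x|)\}$ everywhere, and the Cauchy--Schwarz inequality trades the denominator for a third moment of the covariates \emph{at the true parameter}. Existence and the rate of convergence then follow from one chain of inequalities, \eqref{eq:chain}, and sparsity from a second one, \eqref{eq:score}.

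Section~\ref{sec:spp} introduces the models and the likelihoods. Section~\ref{sec:high} states the theorem and relates the argument to earlier work. The whole proof is Appendix~\ref{sec:proof}. Appendix~\ref{sec:compl}, which that proof does not use, examines other readings of the moment condition.

\section{Spatial point processes}\label{sec:spp}

\subsection{Notation and parametric models}

Let $\bX$ be a random locally finite subset of $\RR^d$, observed in a bounded domain $D$, and let $N(D)$ be its number of points in $D$. We model either its intensity $\rho$ or its Papangelou conditional intensity $\lambda$ \citep[see][]{mw03} by
\begin{equation}\label{eq:model}
\rho(u;\bbeta)=\exp\{\bbeta^\top\bz_\rho(u)\}
\qquad\text{or}\qquad
\lambda(u,\bx;\bbeta)=\exp\{\bbeta^\top\bz_\lambda(u,\bx)\}.
\end{equation}
The vector $\bz_\rho$ collects spatial covariates, and $\bz_\lambda$ collects both covariates and interaction statistics. We need only one fact about point processes, and it is part of the definition of $\rho$ and $\lambda$: at the true parameter $\bbeta_0$,
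\begin{equation}\label{eq:mean}
\EE N(D)=\int_D\rho(u;\bbeta_0)\dd u
\qquad\text{or}\qquad
\EE N(D)=\EE\int_D\lambda(u,\bX;\bbeta_0)\dd u .
\end{equation}
Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix.

\subsection{A common form for the Poisson likelihood and the pseudo-likelihood}

Let $D\ominus R$ be the erosion of $D$ by the interaction range $R$ of $\lambda$. According to the problem, set
\[
\begin{array}{llll}
\text{for }\rho: & W=D, & \bz(u)=\bz_\rho(u), & \bT=\sum_{u\in\bX\cap W}\bz_\rho(u),\\[4pt]
\text{for }\lambda: & W=D\ominus R, & \bz(u)=\bz_\lambda(u,\bX), & \bT=\sum_{u\in\bX\cap W}\bz_\lambda(u,\bX\setminus u).
\end{array}
\]
The Poisson log-likelihood and the log-pseudo-likelihood are then both
\begin{equation}\label{eq:ell}
\ell(\bbeta)=\bbeta^\top\bT-\int_W e^{\bbeta^\top\bz(u)}\dd u .
\end{equation}
As in CBC, $\ell$ is taken to be finite for every $\bbeta$. The integral is a Laplace transform, so it is smooth and may be differentiated under the integral sign. The score and the negative Hessian are
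\[
\ell^{(1)}(\bbeta)=\bT-\int_W\bz\, e^{\bbeta^\top\bz}\dd u
\qquad\text{and}\qquad
\bH(\bbeta)=\int_W\bz\bz^\top e^{\bbeta^\top\bz}\dd u .
\]

\section{Inference for a sparse (conditional) intensity}\label{sec:high}

\subsection{Setting and additional notation}

The process, the domain, the covariates and $\bbeta_0\in\RR^{p_n}$ may all depend on an index $n$, which we mostly omit. The first $p_n-s_n$ coordinates of $\bbeta_0$ are zero, and $\bbeta_1$ denotes the corresponding block of a vector $\bbeta$. The last $s_n$ coordinates are the active coefficients, including the interaction parameters in the case of $\lambda$. Put
\[
\mu_n=\EE N(D)\qquad\text{and}\qquad r_n=\sqrt{p_n/\mu_n}.
\]
Given possibly random tuning parameters $\tau_{n,j}\ge0$, the adaptive lasso estimator is
\begin{equation}\label{eq:est}
\hat{\bbeta}=\arg\max_{\bbeta\in\RR^{p_n}}Q(\bbeta),
\qquad
Q(\bbeta)=\frac{\ell(\bbeta)}{\mu_n}-\sum_{j=1}^{p_n}\tau_{n,j}|\beta_j| .
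\end{equation}
It may be defined arbitrarily when $Q$ does not have a unique maximizer.

\subsection{Asymptotic results for the adaptive lasso}

We keep the numbering that CBC use for the conditions.
\begin{enumerate}[label=($\mathcal C$.\arabic*),leftmargin=3.5em]
\item\label{C:model} Model \eqref{eq:model} holds for every $n$. In the case of $\lambda$, it has finite range $R$ and is locally stable, that is, bounded above.
\item\label{C:mu} The sequence $\mu_n$ increases to infinity.
\item\label{C:score} $\|\ell^{(1)}(\bbeta_0)\|=\OP(\sqrt{p_n\mu_n})$.
\item\label{C:H} The smallest eigenvalue of $\mu_n^{-1}\EE\bH(\bbeta_0)$ is bounded away from zero, and $\|\bH(\bbeta_0)-\EE\bH(\bbeta_0)\|=\oP(\mu_n)$. The second requirement is void for $\rho$.
\item\label{C:dim} $p_n^4/\mu_n\to0$, or equivalently $r_np_n^{3/2}\to0$.
\item\label{C:mom} For every $c>0$,
\[
\sup_{\|\bbeta-\bbeta_0\|\le cr_n}\ \frac1{\mu_n}\int_W\|\bz\|^3e^{\bbeta^\top\bz}\dd u=\OP(p_n^{3/2}).
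\]
\item\label{C:tau} With $a_n=\max_{j>p_n-s_n}\tau_{n,j}$ and $b_n=\min_{j\le p_n-s_n}\tau_{n,j}$,
\[
a_n\sqrt{s_n}=\oP(r_n)\qquad\text{and}\qquad b_n^{-1}r_n\sqrt{p_n}=\oP(1).
\]
\end{enumerate}

CBC also require, in \ref{C:mom}, a bound on $\int_W|z_j|\,\|\bz\|e^{\bbeta^\top\bz}\dd u$ for each $j\le p_n-s_n$. We drop this requirement. Otherwise the conditions are those under which their proof operates. They differ from the text of the arXiv version, to which we refer throughout, in three details.

First, the factor $1/\mu_n$ in \ref{C:mom} is not printed there, although the computations in the proof use it. Restoring it weakens the condition. Without it no model would qualify, because \eqref{eq:V} below would give $\operatorname{trace}\bH(\bbeta_0)=\oP(p_n\mu_n)$, contrary to \ref{C:H}.

Second, the deviation in \ref{C:H} is printed as the supremum of a quadratic form, without an absolute value. CBC use it to bound $\bH(\bbeta_0)$ from below, so the operator norm is meant.

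Third, the parameter in \ref{C:mom} is printed as $\bbeta_0+cr_n$ with $c\in\RR$, the sum of a vector and a scalar. CBC apply the condition at data-dependent points within distance of order $r_n$ of $\bbeta_0$, in any direction, and this is what the supremum expresses. Proposition~\ref{prop} below settles the two other natural readings.

\begin{theorem}[CBC, Theorem 2]\label{thm}
Under \ref{C:model}--\ref{C:tau}, for $\rho$ as well as for $\lambda$, the criterion $Q$ has a unique maximizer with probability tending to one, and the estimator \eqref{eq:est} satisfies:
\begin{enumerate}[label=\textup{(\roman*)}]
\item Consistency: $\|\hat{\bbeta}-\bbeta_0\|=\OP(\sqrt{p_n/\mu_n})$.
\item Sparsity: $\PP(\hat{\bbeta}_1=0)\to1$.
\end{enumerate}
\end{theorem}

The proof gives more for part (i). It uses \ref{C:mom} only at $\bbeta=\bbeta_0$, and from \ref{C:tau} it uses only $a_n\sqrt{s_n}=\OP(r_n)$. Its conclusion \eqref{eq:rate} is a finite-sample bound with explicit constants.

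The ingredients have a history. Comparing the criterion at the estimator and at the true value is the usual ``basic inequality'' \citep[Chapter~6]{bvdg11}. Excluding false selections through the optimality conditions at the estimator is the argument of \cite{zou06}. The lower bound on $e^x-1-x$ is of the self-concordance type developed by \cite{bach10}, and \citet[Lemma~8]{afc21} have it with the better denominator $2+|x|$. These two papers exploit such bounds through a uniform bound on the covariates, and the deterministic inequalities of \cite{k18} for Poisson regression likewise involve the largest covariate norm. Condition~\ref{C:mom} supplies no such bound. Third moments at the true parameter appear in the convexity arguments of \cite{hp93} and \cite{bch11}. Such arguments first control the criterion on a small set and then extend the conclusion by convexity, as does the recent analysis of Poisson regression by \cite{lr26}. The Cauchy--Schwarz step that lets us skip this localization is borrowed from a classical proof of Pinsker's inequality \citep[see][Lemma~2.5]{t09}.

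Our contribution is to observe that this step closes on itself under \ref{C:dim}, and that it bounds the error in the norm defined by $\bH(\bbeta_0)$. A bound in that norm controls the whole score vector at $\hat{\bbeta}$, to exactly the order that \ref{C:tau} requires. This is why neither a coordinatewise moment condition nor a uniformity argument over the coordinates is needed.

We end with the other readings of \ref{C:mom}. One may impose the bound only along deterministic sequences, which is less demanding when $\bz$ is random. One may also add the scalar $cr_n$ to every coordinate. The theorem survives the first reading and fails under the second.

\begin{proposition}\label{prop}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item Theorem~\ref{thm} remains true if the bound in \ref{C:mom} is assumed, without the supremum, only for each deterministic sequence $\bbeta$ with $\|\bbeta-\bbeta_0\|\le r_n$.
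\item Sparsity can fail if the two moment bounds of CBC, normalized by $\mu_n$, are assumed only at $\bbeta=\bbeta_0+cr_n(1,\dots,1)^\top$, $c\in\RR$.
\end{enumerate}
\end{proposition}

\appendix

\section{Proof of Theorem~\ref{thm}}\label{sec:proof}

\begin{proof}
For every real $x$,
\begin{equation}\label{eq:exp}
e^x-1-x\ge\frac{x^2}{2(1+|x|)}
\qquad\text{and}\qquad
|e^x-1|\le|x|+x^2e^x .
\end{equation}
For the first inequality, integrate $e^t-1\ge1-e^{-t}\ge t/(1+t)\ge t/(1+|x|)$ over $0\le t\le|x|$. The second follows from $e^x\ge1+x$ if $x\le0$, and from the exponential series if $x\ge0$.

Let $\nu$ be the measure on $W$ with density $\mu_n^{-1}e^{\bbeta_0^\top\bz}$. For $\bh\in\RR^{p_n}$, put
\[
\sigma(\bh)=\Big\{\int(\bh^\top\bz)^2\dd\nu\Big\}^{1/2}
\qquad\text{and}\qquad
M(\bh)=\int\|\bz\|^3e^{\bh^\top\bz}\dd\nu,
\]
so that $\sigma(\bh)^2=\bh^\top\bH(\bbeta_0)\bh/\mu_n$. Let $\bg=\ell^{(1)}(\bbeta_0)/\mu_n$ and $\eta=\|\bg\|+a_n\sqrt{s_n}$. Then $\eta=\OP(r_n)$ by \ref{C:score} and \ref{C:tau}, and so $\eta M(0)=\oP(1)$ by \ref{C:dim} and \ref{C:mom}. Together with \ref{C:H}, this gives a constant $\kappa>0$ such that, with probability tending to one,
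\begin{equation}\label{eq:event}
\sigma(\bh)\ge\kappa\|\bh\|\ \text{ for all }\bh
\qquad\text{and}\qquad
4\eta M(0)\le\kappa^4 .
\end{equation}
We work on this event.

\medskip
(i) Take any $\bh$ with $Q(\bbeta_0+\bh)\ge Q(\bbeta_0)$, and write $x=\bh^\top\bz$ and $\sigma=\sigma(\bh)$. By \eqref{eq:ell},
\[
\frac{\ell(\bbeta_0+\bh)-\ell(\bbeta_0)}{\mu_n}=\bg^\top\bh-\int(e^x-1-x)\dd\nu .
\]
From $\bbeta_0$ to $\bbeta_0+\bh$, only the last $s_n$ terms of the penalty can decrease, and by at most $a_n\sqrt{s_n}\|\bh\|$ in total. Hence $\int(e^x-1-x)\dd\nu\le\eta\|\bh\|$. The Cauchy--Schwarz inequality, \eqref{eq:exp} and \eqref{eq:event} now give, in turn,
\begin{equation}\label{eq:chain}
\sigma^4
\le\int\frac{x^2}{1+|x|}\dd\nu\int(x^2+|x|^3)\dd\nu
\le2\eta\|\bh\|\big\{\sigma^2+M(0)\|\bh\|^3\big\}
\le\frac{2\eta}{\kappa}\,\sigma^3+\frac{\sigma^4}{2}.
\end{equation}
Therefore
\begin{equation}\label{eq:rate}
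\kappa\|\bh\|\le\sigma(\bh)\le4\eta/\kappa .
\end{equation}
The non-empty closed set $\{Q\ge Q(\bbeta_0)\}$ is thus bounded, so $Q$ attains its maximum. The maximizer is unique, because every $\bH(\bbeta)$ is positive definite as soon as $\bH(\bbeta_0)$ is. Finally, \eqref{eq:rate} applies to $\hat{\bh}=\hat{\bbeta}-\bbeta_0$, so $\|\hat{\bh}\|$ and $\sigma(\hat{\bh})$ are both $\OP(r_n)$.

\medskip
(ii) Part (i) and \ref{C:mom} give $M(\hat{\bh})=\OP(p_n^{3/2})$. Since $\EE\nu(W)\le1$ by \eqref{eq:mean}, the H\"older and Markov inequalities give
\begin{equation}\label{eq:V}
V:=\int\|\bz\|^2\dd\nu\le M(0)^{2/3}\nu(W)^{1/3}=\OP(p_n).
\end{equation}
The normalized score at the estimator is $\bxi=\ell^{(1)}(\hat{\bbeta})/\mu_n=\bg-\int\bz\,(e^{\hat{\bh}^\top\bz}-1)\dd\nu$. By \eqref{eq:exp}, the Cauchy--Schwarz inequality and \ref{C:dim},
\begin{equation}\label{eq:score}
\|\bxi\|\le\|\bg\|+\sqrt V\,\sigma(\hat{\bh})+\|\hat{\bh}\|^2M(\hat{\bh})
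=\OP\big(r_n+r_n\sqrt{p_n}+r_n^2p_n^{3/2}\big)=\OP(r_n\sqrt{p_n}).
\end{equation}
If $\hat\beta_j\ne0$ for some $j\le p_n-s_n$, then $\partial Q/\partial\beta_j$ exists and vanishes at $\hat{\bbeta}$, so that $\|\bxi\|\ge|\xi_j|=\tau_{n,j}\ge b_n$. By \eqref{eq:score} and \ref{C:tau}, the probability that $\|\bxi\|\ge b_n$ tends to zero.
\end{proof}

\section{Proof of Proposition~\ref{prop}}\label{sec:compl}

\begin{proof}
(i) We keep the notation of Appendix~\ref{sec:proof}. Consistency and \eqref{eq:V} involve only $M(0)$, so they still hold. Let $\bw=\bg-\bxi$ on the event \eqref{eq:event}, and $\bw=0$ elsewhere. In view of the last step of that proof, it suffices to show that $\max_j|w_j|=\OP(r_n\sqrt{p_n})$.

Optimality of $\hat{\bbeta}$ gives $|\xi_j|\le\tau_{n,j}$ and $\xi_j\hat\beta_j\ge0$ for all $j$. As $\hat h_j=\hat\beta_j$ for $j\le p_n-s_n$, it follows that $\bw^\top\hat{\bh}\le\eta\|\hat{\bh}\|$. Next, $y(e^x-1)\le x(e^x-1)+y(e^y-1)$ for all real $x,y$. Indeed, both terms on the right are non-negative, and the left side is non-positive if $xy\le0$ and at most the larger of them otherwise. Take $x=\hat{\bh}^\top\bz$ and $y=\bv^\top\bz$, integrate and use \eqref{eq:exp}. For every $\bv\in\RR^{p_n}$ this yields
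\begin{equation}\label{eq:test}
\bw^\top\bv\le\eta\|\hat{\bh}\|+\sigma(\bv)^2+\|\bv\|^3M(\bv).
\end{equation}

We apply the standard device of testing against random signs. Let $\beps$ be uniform on $\{-1,1\}^{p_n}$ and independent of the data and the tuning parameters, and take $\bv=\beps/\sqrt{\mu_n}$, which has norm $r_n$. Given the data, $\sigma(\bv)^2$ has mean $V/\mu_n$, so $\sigma(\bv)^2=\OP(r_n^2)$. Also $M(\bv)=\OP(p_n^{3/2})$. If not, there would be $\delta>0$ and $n_1<n_2<\cdots$ such that $\PP\{M(\bv)>kp_n^{3/2}\}>\delta$ at $n=n_k$. By independence, the same would hold at each $n_k$ for some deterministic value of $\bv$, contrary to the assumption.

The right side of \eqref{eq:test} is thus $\OP(r_n^2)$, so the positive part of $\bw^\top\beps$ is $\OP(r_n\sqrt{p_n})$. Given $\bw$, let $j^*$ maximize $|w_j|$. The terms $w_{j^*}\varepsilon_{j^*}$ and $\sum_{j\ne j^*}w_j\varepsilon_j$ are independent and symmetric, so both are non-negative with probability at least $1/4$. Hence $\PP(\max_j|w_j|>t)\le4\PP(\bw^\top\beps>t)$ for all $t>0$, which proves the claim.

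\medskip
(ii) Let $p_n=3$, $\bbeta_0=(0,0,1)^\top$, $\tau_{n,1}=\tau_{n,2}=n^{-1/4}$ and $\tau_{n,3}=0$. Let $\bX$ be a Poisson process, observed on the union of four disjoint intervals $A_1,\dots,A_4$. Take $\bz$ equal to the $k$th unit vector on $A_k$ for $k\le3$, and to $(n^2,-n^2-n,n)^\top$ on $A_4$. Choose the lengths so that the counts $N_1,\dots,N_4$ have means $n,n,n,n^{-6}$.

Then $\mu_n=3n+n^{-6}$. The score at $\bbeta_0$ is centered with covariance $\bH(\bbeta_0)$, whose trace is $O(n)$ and whose eigenvalues are at least $n$. So \ref{C:model}--\ref{C:dim} and \ref{C:tau} hold. The coordinates of $\bz$ sum to zero on $A_4$. Hence, at $\bbeta=\bbeta_0+cr_n(1,1,1)^\top$, both $\int_W\|\bz\|^3e^{\bbeta^\top\bz}\dd u$ and $\int_W|z_j|\,\|\bz\|e^{\bbeta^\top\bz}\dd u$ are $O(\mu_n)$, which is what the two moment bounds require when $p_n$ is fixed.

With probability tending to one, $N_4=0$ and $N_1\le2n$. Suppose in addition that $(0,0,1+t)^\top$ maximizes $Q$, and put $m=n^{-6}e^{nt}$. Optimality in the first coordinate gives $|N_1-n-n^2m|\le\mu_n\tau_{n,1}\le4n$, so $nm\le5$ and $e^{nt}\le5n^5$. Optimality in the third then gives
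\[
N_3=ne^t+nm\le n(5n^5)^{1/n}+5=n+O(\log n).
\]
By the central limit theorem, $N_3$ satisfies this bound with probability tending to $1/2$. Therefore $\limsup_n\PP(\hat{\bbeta}_1=0)\le1/2$.
\end{proof}

\end{document}
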